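\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\textbf{A Two-Sign Proof of Sample Complexity Lower Bounds
for Feed-Forward Deep Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the lower bounds of Yang and
Honorio for exact recovery and for excess risk in deep generative networks.
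We reveal the whole network to the decoder except for the signs of two weights,
and observe that the best guess of these signs is wrong more often than not.
The proof uses no entropy, divergence or Fano inequality. It keeps the
original hypothesis class, prior and risk gap, and it covers more sample sizes:
the thresholds $\Omega(dr\log r+p)$ and $\Omega(r\log r+p)$ both become
$\Omega(d\,2^p)$. Here $d$ is the depth, $p$ is the input dimension, and each
layer permutes $r$ coordinates.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Generalization bounds based on Rademacher complexity (Neyshabur et al, 2015)
or on margins (Bartlett et al, 2017) tell us how many samples are enough to
train a deep network. The converse question was taken up in (Yang and Honorio,
2020), for a finite class of networks that generate the input from the label.
They proved that exact recovery needs $\Omega(dr\log r+p)$ samples, and that
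bringing the excess risk below an explicit gap needs $\Omega(r\log r+p)$. Their
proof, the only one we know of, compares the information in the sample with the
size of the class through two versions of Fano's inequality.

\paragraph{Contribution.}
We derive both bounds from one test between four hypotheses. Every network in
the class has two weights of magnitude $2^{-(p-1)/2}$, whose signs are
independent and fair under the prior. Even if all other weights are known, each
sign can be guessed with probability at most $0.7$, and the pair with
probability at most $0.7^2<1/2$. A wrong sign rules out exact recovery, and it
also costs the required excess risk. All proofs are self-contained.

\section{Preliminaries}

We recall the setting of (Yang and Honorio, 2020), omitting their tildes.
Throughout, $n,d\ge1$, $p\ge2$ and $1\le r\le p$ are integers, and $\sigma>0$.
(For $p=1$ their statements are vacuous.) We write $\Phi$ for the standard normal
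distribution function, and set $\sign(0)=1$.

\subsection{The backwards generative network}

A hypothesis is a tuple $\W=(\w_0,\W_1,\dots,\W_d)$ of a vector $\w_0\in\R^p$
and $d$ matrices for which $\w:=\W_d\cdots\W_1\w_0$ is defined and lies in
$\R^p$. Let $\F_{p,d}$ be the set of hypotheses. With the identity activation,
$\W$ generates a pair $(\x,y)$ by
\begin{equation}\label{eq:model}
y\sim\mathrm{Uniform}\{-1,+1\},\qquad
\z_0=y\w_0+\sigma\g_0,\qquad
\z_k=\W_k\z_{k-1}+\sigma\g_k,\qquad
\x=\z_d,
\end{equation}
where $\g_0,\dots,\g_d$ are standard normal vectors, independent of each other
and of $y$. If the true hypothesis is $\W^*$, with product $\w^*$, then the
prediction risk of $\W$ is
\[
R(\W):=P_{(\x,y)\sim\W^*}\big(y\,\x^\top\w\le0\big).
\]

\subsection{Minimax framework}

Nature draws $\W^*$ from a prior and generates an i.i.d.\ sample
$S=\{(\x_i,y_i)\}_{i=1}^n$. Let $\mathcal P$ be the family of joint laws of
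$(\W^*,S)$ obtained from all priors, activations and data distributions. We only
use members of $\mathcal P$ that follow \eqref{eq:model}. For
$\G\subseteq\F_{p,d}$, let $\Psi(\G)$ be the set of decoders, that is, measurable
maps $\hat f$ from samples to $\G$. For $\mathbb P\in\mathcal P$ and the gap
$\Delta$ given below, the two failure probabilities are
\[
\xi_1(\hat f,\mathbb P):=\mathbb P\big(\hat f(S)\ne\W^*\big),\qquad
\xi_2(\hat f,\mathbb P):=\mathbb P\big(R(\hat f(S))-R(\W^*)\ge\Delta\big).
\]

\section{Sample Complexity Lower Bounds}

\subsection{Notation for the theorems}

Put $c:=1/(p-r+1)$, $a:=c^d2^{-(p-1)/2}$, and
\[
A:=1-2^{-r}+c^{2d}2^{-r},\qquad
V:=\sigma^2\Big[(d+1)(1-2^{-r})+c^{2d}2^{-r}\sum_{k=0}^d c^{2k}\Big].
\]
The constants of Yang and Honorio are $c_0=(A-2a^2)/\sqrt{2V}$ and
$c_1=A/\sqrt{2V}$, so their risk gap is
\begin{equation}\label{eq:gap}
\Delta:=\frac{\erf(c_1)-\erf(c_0)}2
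=\Phi\Big(\frac{A}{\sqrt V}\Big)-\Phi\Big(\frac{A-2a^2}{\sqrt V}\Big).
\end{equation}
Their thresholds for exact recovery and for excess risk are, respectively,
\[
N_1:=\frac{\sigma^2}4\big(d\log r!+(p-2)\log2\big),\qquad
N_2:=\frac{\sigma^2}4\big(\log r!+(p-2)\log2\big).
\]
We use a single threshold $N$. Since $\log r!\le\binom p2\le2^{p-1}$ and
$(p-2)\log2\le2^{p-1}$,
\begin{equation}\label{eq:N}
N_2\le N_1\le N:=\sigma^2(d+1)\,2^{p-3}.
\end{equation}
Finally, $\G_{p,d,r}$ denotes their restricted class, recalled in
Section~\ref{sec:class}, and $\mathbb P'\in\mathcal P$ is the law given by the
uniform prior on this class and the model \eqref{eq:model}.

\subsection{Main theorems}

Each theorem below implies the theorem with the same number in (Yang and
Honorio, 2020).

\begin{theorem}[Exact recovery in the restricted class]\label{thm:1}
If $n\le N$, then $\xi_1(\hat f,\mathbb P')>1/2$ for every
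$\hat f\in\Psi(\F_{p,d})$, and in particular for every
$\hat f\in\Psi(\G_{p,d,r})$.
\end{theorem}

\begin{theorem}[Exact recovery in the full class]\label{thm:2}
If $n\le N$, then
\[
\inf_{\hat f\in\Psi(\F_{p,d})}\ \sup_{\mathbb P\in\mathcal P}\
\xi_1(\hat f,\mathbb P)\ge\frac12.
\]
\end{theorem}
\begin{proof}
Take $\mathbb P=\mathbb P'$ and apply Theorem~\ref{thm:1}.
\end{proof}

\begin{theorem}[Excess risk in the restricted class]\label{thm:3}
If $n\le N$, then $\xi_2(\hat f,\mathbb P')>1/2$ for every
$\hat f\in\Psi(\G_{p,d,r})$.
\end{theorem}

\begin{theorem}[Excess risk in the full class]\label{thm:4}
If $n\le2^{p-7}N$, then
\[
\inf_{\hat f\in\Psi(\F_{p,d})}\ \sup_{\mathbb P\in\mathcal P}\
\xi_2(\hat f,\mathbb P)\ge\frac12.
\]
\end{theorem}

\paragraph{Remark 1}
The original Theorems 3.1 and 3.3 assume $n\le N_1$ and $n\le N_2$, so
\eqref{eq:N} recovers them with their exact constants. The original Theorems 3.2
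and 3.4 are stated for $n\in\mathcal O(N_1)$ and $n\in\mathcal O(N_2)$, with
$\sigma$ treated as a constant. Our threshold $2^{p-7}N$ is at least $N_2/32$ for
every $p$, is at least $N_2$ for $p\ge7$, and exceeds any fixed multiple of $N_2$
for large $p$.

\subsection{Construction of the restricted class}\label{sec:class}

Let $\C:=\diag(\I_r,c\I_{p-r})$. The class $\G_{p,d,r}$ consists of all
hypotheses with
\begin{gather}
\W_k=\C\,\Pi_k\quad(1\le k\le d),\qquad
\Pi_k\text{ a permutation matrix moving only the first $r$ coordinates},
\label{eq:layers}\\
\w_0=\big(\pm2^{-1/2},\ \pm2^{-2/2},\ \dots,\ \pm2^{-(p-2)/2},\
\pm2^{-(p-1)/2},\ \pm2^{-(p-1)/2}\big).\label{eq:w0}
\end{gather}
Under the uniform prior, the $d$ permutations and the $p$ signs are independent
and uniform.

\paragraph{Remark 2}
The original statements call $r$ the rank of the weight matrices, while in the
construction it is the size of the permutation block. Our proof of
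Theorem~\ref{thm:1} works for every $c\in[0,1]$, so it also covers matrices of
rank exactly $r$, by taking $c=0$.

\subsection{Proof sketch}

We need two lemmas. They and the remaining theorems are proved in full in
Appendix~\ref{app}. The first lemma removes the hidden layers.

\begin{lemma}[Distribution of the data]\label{lem:law}
Let $c\in[0,1]$, let the matrices of $\W^*$ have the form \eqref{eq:layers}, and
let $\w_0^*$ be arbitrary. Then $y\x$ is independent of $y$ and has law
$N(\w^*,\Sigma)$, where $\Sigma:=\sigma^2\sum_{k=0}^d\C^{2k}$ is diagonal.
Consequently, for every $\W\in\F_{p,d}$ with $\w\ne0$,
\begin{equation}\label{eq:risk}
R(\W)=1-\Phi\Big(\frac{\w^\top\w^*}{\sqrt{\w^\top\Sigma\w}}\Big).
\end{equation}
\end{lemma}

So $S$ amounts to the normal vectors $\uu_i:=y_i\x_i$ together with independent
coin flips $y_i$. The second lemma concerns data of this kind.

\begin{lemma}[Guessing two signs]\label{lem:two}
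Fix a set $J$ of two coordinates, a positive definite diagonal matrix $\Sigma$,
and numbers $b_j\ge0$ with $4nb_j^2\le\Sigma_{jj}$ for $j\in J$. Let $s$ be
uniform on $\{-1,+1\}^J$. Let $\mu_j=s_jb_j$ for $j\in J$, and let the other
coordinates of $\mu$ be fixed. Given $s$, draw $\uu_1,\dots,\uu_n$ independently
from $N(\mu,\Sigma)$. Then every guess of $s$ from $\uu_1,\dots,\uu_n$, randomized
or not, is correct with probability less than $1/2$.
\end{lemma}

We apply Lemma~\ref{lem:two} to the last two signs in \eqref{eq:w0}, which gives
Theorem~\ref{thm:1}. All products $\w$ in the class have the same length and the
same denominator in \eqref{eq:risk}, so the risk is an increasing function of
$\|\w-\w^*\|$. One wrong sign makes this distance at least $2a$, which gives
Theorem~\ref{thm:3}. For Theorem~\ref{thm:4} we keep two signs and set the other
entries of $\w_0^*$ to zero.

\section{Comparison with Existing Proofs and Bounds}

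The proof in (Yang and Honorio, 2020) has three stages. The first finds the joint
precision matrix of all layers and inverts it block by block. The second bounds
pairwise KL divergences, and hence the mutual information. It then applies Fano's
inequality for exact recovery, and for excess risk it counts the hypotheses with a
given product and applies the distance-based Fano inequality (Duchi and
Wainwright, 2013). The third obtains the gap $\Delta$ from five cases, with
subcases, according to which signs and permutations are wrong.

Here the first stage becomes a sum of independent covariances, the second becomes
Lemma~\ref{lem:two}, and the third becomes the single line \eqref{eq:polar}. The
covariance $\Sigma$, formula \eqref{eq:risk} and the values $A$ and $V$ already
appear in their paper. The new step is the reduction to two signs, which never
uses the size of the class. That is also why the threshold improves: with their
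information bound $2n/\sigma^2$, Fano's inequality is vacuous beyond
$n=\frac{\sigma^2}{2}\log|\G_{p,d,r}|$. The exponential size of $N$ reflects the
tiny weights in \eqref{eq:w0} and the correspondingly tiny gap $\Delta$. It is not
a bound for learning to constant accuracy.

We treat Theorem~\ref{thm:4} separately because its original derivation assumes
that $\w\ne\w^*$ forces an excess risk of at least $\Delta$. This is not valid
outside $\G_{p,d,r}$, since $\w=2\w^*$ has zero excess risk.

The testing argument itself is classical. Lemma~\ref{lem:two} is an instance of
the optimality of the Bayes rule, and freezing most coordinates of a hypercube
prior is the idea behind Assouad's lemma (Assouad, 1983), (Yu, 1997). Related
Bayes calculations give lower bounds for support recovery in (Butucea et al, 2018)
and (Gao and Stoev, 2018). Minimax lower bounds for other network models, in
regression, appear in (Du et al, 2018) and (Golestaneh et al, 2024).

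\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item P. Assouad (1983). Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris, S\'er. I} 296.
\item P. Bartlett, D. Foster and M. Telgarsky (2017). Spectrally-normalized
margin bounds for neural networks. \emph{NeurIPS}.
\item C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov (2018). Variable
selection with Hamming loss. \emph{Annals of Statistics} 46. arXiv:1512.01832.
\item S. Du, Y. Wang, X. Zhai, S. Balakrishnan, R. Salakhutdinov and A. Singh
(2018). How many samples are needed to estimate a convolutional or recurrent
neural network? arXiv:1805.07883.
\item J. Duchi and M. Wainwright (2013). Distance-based and continuum Fano
inequalities with applications to statistical estimation. arXiv:1311.2669.
\item Z. Gao and S. Stoev (2018). Fundamental limits of exact support recovery
in high dimensions. arXiv:1811.05124.
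\item P. Golestaneh, M. Taheri and J. Lederer (2024). How many samples are needed
to train a deep neural network? arXiv:2405.16696.
\item B. Neyshabur, R. Tomioka and N. Srebro (2015). Norm-based capacity control
in neural networks. \emph{COLT}.
\item X. Yang and J. Honorio (2020). Information theoretic lower bounds for
feed-forward fully-connected deep networks. arXiv:2007.00796.
\item B. Yu (1997). Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien
Le Cam}. Springer.
\end{list}}

\appendix
\section{Detailed proofs}\label{app}

\subsection{Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Unrolling \eqref{eq:model} gives
\[
y\x=\w^*+\sigma\sum_{k=0}^d\W_d^*\cdots\W_{k+1}^*\,(y\g_k),
\]
where the empty product is $\I_p$. Given either value of $y$, the vectors $y\g_k$
are independent and standard normal. Since $\C$ commutes with the permutations in
\eqref{eq:layers}, the $k$-th product is $\C^{d-k}$ times a permutation matrix,
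so the $k$-th term has covariance $\sigma^2\C^{2(d-k)}$. These covariances sum to
$\Sigma$. Thus $y\x^\top\w\sim N(\w^\top\w^*,\w^\top\Sigma\w)$, which gives
\eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $T:=\sum_i\uu_i$. The posterior probability of $s$ is proportional to
$\exp\big(\sum_{j\in J}s_jb_jT_j/\Sigma_{jj}\big)$, and is therefore largest at
$(\sign T_j)_{j\in J}$. So no guess is correct more often than this one. Given
$s$, the two variables $s_jT_j\sim N(nb_j,n\Sigma_{jj})$ are independent. Hence
this guess is correct with probability
\[
\prod_{j\in J}\Phi\Big(\sqrt{nb_j^2/\Sigma_{jj}}\Big)
\le\Phi\Big(\frac12\Big)^2
\le\Big(\frac12+\frac1{2\sqrt{2\pi}}\Big)^2<0.7^2<\frac12.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:3}]
Condition on all of $\W^*$ except the last two signs of $\w_0^*$. We have
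$\w^*=\C^d\Pi\w_0^*$ for a permutation matrix $\Pi$ that is now fixed. Let $J$ be
the two positions to which $\Pi$ sends $p-1$ and $p$, and let $s_j$ be the hidden
sign sent to $j\in J$. Then $w_j^*=s_jb_j$ with $b_j=C_{jj}^d\,2^{-(p-1)/2}$, and
the other coordinates of $\w^*$ are fixed. Since $n\le N$ and $0\le C_{jj}\le1$,
\[
4nb_j^2\le\sigma^2(d+1)C_{jj}^{2d}\le\Sigma_{jj}.
\]
By Lemmas~\ref{lem:law} and~\ref{lem:two}, every guess of $s$ from $S$ is wrong
with probability greater than $1/2$. This holds for each value of the conditioning
variables, and hence on average over them. Let $\W=\hat f(S)$.

\emph{Exact recovery.} Guess the hidden signs to be the last two signs of $\w_0$.
If this guess is wrong, then $\W\ne\W^*$. This proves Theorem~\ref{thm:1}.

\emph{Excess risk.} Every hypothesis in $\G_{p,d,r}$ satisfies
\[
\|\w\|^2=A,\qquad \w^\top\Sigma\w=V,\qquad \min_j|w_j|\ge a.
\]
Indeed, for $r<p$ the squares of the first $r$ coordinates of $\w$ sum to
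$1-2^{-r}$, and the remaining squares sum to $c^{2d}2^{-r}$. For $r=p$ we have
$c=1$, $\|\w\|^2=1=A$ and $\Sigma=\sigma^2(d+1)\I_p=V\I_p$. The bound on $|w_j|$
is immediate from \eqref{eq:w0}.

Now suppose $\hat f\in\Psi(\G_{p,d,r})$, and guess $s$ to be
$(\sign w_j)_{j\in J}$. If this guess is wrong, then $\w$ and $\w^*$ have opposite
signs in some coordinate. Hence $\|\w-\w^*\|\ge2a$, and
\begin{equation}\label{eq:polar}
\w^\top\w^*=A-\tfrac12\|\w-\w^*\|^2\le A-2a^2.
\end{equation}
By \eqref{eq:risk} and \eqref{eq:gap}, $R(\W)-R(\W^*)\ge\Delta$. This proves
Theorem~\ref{thm:3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Put $\nu:=\sigma\sqrt{d+1}$ and $\tau:=1/(2\sqrt n)$. The assumption
$1\le n\le2^{p-7}N=\nu^24^{p-5}$ says that $2^{4-p}/\nu\le\tau\le1/2$. Choose the
prior under which every $\W_k^*$ is $\I_p$ and
\[
\w_0^*=\nu\tau\,(0,\dots,0,s_{p-1},s_p),
\]
with independent fair signs. Lemma~\ref{lem:law} applies with $\C=\I_p$ and
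$\Sigma=\nu^2\I_p$, and Lemma~\ref{lem:two} applies with $J=\{p-1,p\}$ and
$b_j=\nu\tau$. So for any decoder, with probability greater than $1/2$, the output
$\W$ has $w_js_j\le0$ for some $j\in J$.

On this event $\w^\top\w^*\le\nu\tau\|\w\|$, so $R(\W)\ge1-\Phi(\tau)$ by
\eqref{eq:risk}. This also holds for $\w=0$, where the risk is $1$. Meanwhile
$R(\W^*)=1-\Phi(\sqrt2\,\tau)$. Using $e^{-\tau^2}\ge3/4$, we get
\[
R(\W)-R(\W^*)\ge\frac{(\sqrt2-1)\,\tau e^{-\tau^2}}{\sqrt{2\pi}}
\ge\frac{\tau}{4\sqrt{2\pi}}\ge\frac{2^{2-p}}{\nu\sqrt{2\pi}}.
\]
Finally, the definition of $V$ gives $V\ge\nu^2c^{4d}$, so \eqref{eq:gap} yields
$\Delta\le2a^2/\sqrt{2\pi V}\le2^{2-p}/(\nu\sqrt{2\pi})$.
\end{proof}

\end{document}
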